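# A Gap in the Almost-Everywhere Limit Laws for Estimators of Strictly Increasing Frontiers of Constant Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the free disposal hull estimator of a monotone frontier with $p$ inputs, and its kernel-smoothed version, when the joint density is comparable to a fixed power $\beta>-1$ of the vertical distance to the frontier. Under the usual smoothness conditions, which include positive partial derivatives, these estimators have a Weibull limit at the rate $n^{-1/(\beta+1+p)}$. We determine how far the exponent can be improved, on a set of inputs of positive measure and without losing the limit law, when the frontier is only assumed strictly increasing. The number $p$ can be replaced by any of $0,\dots,p-2$. This happens at almost every input for some continuous frontiers, and outside a set of arbitrarily small measure for some $C^\infty$ frontiers. It can be replaced by no other number, and in particular not by $p-1$. Thus, with two inputs and a jump of the density, a limit law can hold on a set of positive measure at the rates $n^{-1/3+o(1)}$ and $n^{-1+o(1)}$, and at no rate in between.

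**Key words:** Blow-up; Conditional tail index; Curse of dimensionality; Monotone frontier; Regular variation.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)\in\mathbb R_+^p\times\mathbb R_+$ made of the inputs and the output of a firm. The frontier $\varphi(x)$ is the largest output attainable from the inputs $x$. When $\varphi$ is nondecreasing, it can be recovered as the right endpoint of the law of $Y$ given $X\le x$ (Cazals, Florens and Simar 2002). The sample endpoint is the free disposal hull (FDH) estimator $\hat\varphi(x)=\max\{Y_i:X_i\le x\}$. Martins-Filho and Yao (2008) smooth the empirical conditional law with a kernel $K$ and a bandwidth $h$, and use its quantiles

$$\hat q_\alpha(x)=\inf\Big\{y\ge0:\sum_{i:X_i\le x}\int_{-\infty}^{(y-Y_i)/h}K(v)\,dv\ge\alpha\,\#\{i:X_i\le x\}\Big\}.$$

Daouia, Gardes and Girard (2009) derive the limit laws of $\hat q_\alpha(x)$ for $\alpha$ equal or close to one. Their Theorem 2 states that $\hat q_1(x)$ has a Weibull limit exactly when

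$$G_x(t)=\mathbb P\{X\le x,\ Y>\varphi(x)-t\}$$

is regularly varying at zero with some index $\rho(x)=-1/\gamma(x)>0$. The rate is then $n^{-1/\rho(x)+o(1)}$. Their Remarks 1, 4 and 5 interpret this through the formula

$$\rho(x)=\beta+1+p,\tag{1.1}$$

where $\beta$ is the exponent of the joint density at the frontier. For $\beta=0$, this gives the rate $n^{-1/(p+1)}$ and a bandwidth of the same order.

The closest earlier result on the value of $\rho(x)$ is Corollary 2.2 of Daouia, Florens and Simar (2010), which establishes (1.1) and extends Park, Simar and Weiner (2000) and Hwang, Park and Ryu (2002). It requires positive partial derivatives of $\varphi$. The necessary and sufficient condition does not, so it leaves room for faster rates. These are easily obtained at an isolated critical point, or when an input has no effect. Han and Zhang (2020) study both phenomena in isotonic regression. We ask what is possible on a set of positive measure when every input has a strictly positive effect.

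We assume that the joint density is comparable to a fixed power $\beta$ of the distance to the frontier, and call $d(x)=\rho(x)-\beta-1$ the *effective dimension*. For strictly increasing frontiers we obtain three results.

i) At almost every $x$ where a limit law exists, either $d(x)=p$ or $d(x)\in\{0,\dots,p-2\}$ (Theorem 1). An improvement of the exponent must therefore save at least two dimensions, and with one input none is possible.

ii) Each value $0,\dots,p-2$ occurs almost everywhere for some continuous frontier, and outside a set of arbitrarily small measure for some $C^\infty$ frontier (Theorem 2). For $\beta=0$ and any $p\ge2$, the rate can be $n^{-1}$ up to a factor that diverges as slowly as we please.

iii) With $d(x)=p$, the usual rate can be beaten almost everywhere by any prescribed factor $n^{o(1)}$ (Theorem 3).

Theorem 1 uses the blow-up method developed for densities of measures by Marstrand (1964) and Preiss (1987); see also Lorent (2007). Those works concern balls of a fixed shape. Here the relevant sets depend on the frontier and can be arbitrarily eccentric. As in Marstrand's theorem, one blow-up forces an integer exponent. The main difficulty is the value $p-1$, which no single blow-up rules out. To exclude it we propagate the shape of a blow-up through all smaller scales, an idea also found in Preiss (1987). Theorem 2 is built on the digit-interleaving order of Lebesgue and Morton (1966), and Theorem 3 on classical Riesz products.

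Subsection 2.1 states the assumptions, Subsection 2.2 shows by examples why they are needed, and Subsection 2.3 gives the theorems. All proofs are in the Appendix.

## 2 Main results

### 2.1 Assumptions

The inputs lie in $[0,1]^p$. We write $|\cdot|$ for Lebesgue measure, to which "almost every" refers.

**Assumption 1.** *The Borel function $\varphi:[0,1]^p\to(0,\infty)$ is strictly increasing in each variable, and $U=\varphi(X)-Y\ge0$.*

**Assumption 2.** *$X$ has a density $f_X$, and there are constants $\beta>-1$, $0<c_0\le c_1$ and $t_0>0$ such that, for almost every $u\in[0,1]^p$,*

$$c_0t^{\beta+1}\le f_X(u)\,\mathbb P(U<t\mid X=u)\le c_1t^{\beta+1},\qquad0<t\le t_0.$$

No continuity is required. Assumption 2 holds with $\beta=0$ if the joint density is bounded away from zero and infinity in a strip below the frontier.

**Assumption 3.** *The kernel $K$ is a probability density with support $[-c,c]$, and the bandwidths $h=h_n$ are nonrandom.*

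Then $\hat q_1(x)=\hat\varphi(x)+hc$ (Daouia et al. 2009, Lemma 1), so our results also cover the FDH estimator.

We call $x\in(0,1)^p$ *regular* if $G_x>0$ on $(0,\infty)$ and, for some $\rho(x)>0$, $G_x(\lambda t)/G_x(t)\to\lambda^{\rho(x)}$ as $t\downarrow0$ for all $\lambda>0$. Put $a_n(x)=\sup\{t:G_x(t)\le1/n\}$. At a regular point, Theorem 2 of Daouia et al. (2009) gives

$$\mathbb P\{\varphi(x)+hc-\hat q_1(x)>a_n(x)y\}\to\exp(-y^{\rho(x)}),\qquad y>0.\tag{2.1}$$

Throughout, $b=\beta+1$ and

$$S_x(t)=\{u\in[0,x]:\varphi(u)>\varphi(x)-t\},\qquad V_x(t)=|S_x(t)|.$$

Assumption 2 implies

$$c_0(t/2)^bV_x(t/2)\le G_x(t)\le c_1t^bV_x(t),\qquad 0<t\le t_0.\tag{2.2}$$

Our constructions use the following model, which satisfies Assumption 2:

$$X\text{ uniform on }[0,1]^p,\qquad U\text{ independent of }X,\qquad\mathbb P(U\le t)=t^b\quad(0\le t\le1).\tag{2.3}$$

For $\beta=0$, the pair $(X,Y)$ is then uniform on its support.

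### 2.2 Examples

**Example 1.** Take $p=2$ in (2.3). The frontier $1+u_1$ has $d(x)=p-1$ everywhere, so strict monotonicity is needed in Theorem 1. The frontier $2+\sum_j(u_j-\frac12)|u_j-\frac12|$ is strictly increasing. At the centre of the square it has $V_x(t)=\pi t/4$ for small $t$, hence $d(x)=p-1$. So an exceptional null set is needed too.

**Example 2.** Let Assumptions 1 and 2 hold with $\varphi\in C^\infty$. For almost every $x$, each partial derivative that vanishes at $x$ does so to infinite order, because $x$ is a density point of its zero set. Suppose that exactly $k$ partial derivatives are nonzero at $x$. For any $\varepsilon>0$ and small $t$, the set $S_x(t)$ contains a box with $k$ sides of order $t$ and the others of length $t^\varepsilon$. It also lies in a box with $k$ sides of order $t$. By (2.2),

$$a_n(x)=n^{-1/(b+k)+o(1)}.$$

The case $k=p-1$ can have positive measure: take $\varphi(u)=1+u_1+\dots+u_{p-1}+g(u_p)$, where $g(0)=0$ and $g'\ge0$ vanishes exactly on a Cantor set of positive length. Thus the rate corresponding to $p-1$ does occur. Theorem 1 shows that it almost never comes with a limit law.

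**Example 3.** The exponent $\beta$ cannot be allowed to vary freely. Let $p=1$, let $X$ be uniform, and let $\mathbb P(U\le t\mid X=u)=t^{2-u}$, so that $\beta_u=1-u$. Take $\varphi(u)=1+\sum_ke^{-k^4}1(u\ge z_k)$ with $(z_k)$ dense in $[0,1]$. For almost every $x$, we have $\min_{l\le k}|x-z_l|\ge k^{-3}$ for large $k$, whence $V_x(t)\log(1/t)\to\infty$. For $0<\varepsilon<1$ and $t<1$,

$$(1-\varepsilon)^2\int_{x-V_x(\varepsilon t)}^xt^{2-u}du\le G_x(t)\le\int_0^xt^{2-u}du.$$

Hence $G_x(t)\sim t^{\beta_x+1}/\log(1/t)$, and the effective dimension is $0=p-1$.

### 2.3 Asymptotic distributions

#### 2.3.1 The missing value $p-1$.

**Theorem 1.** *Under Assumptions 1–3, the following holds for almost every $x$. If $(\hat q_1(x)-m_n)/s_n$ has a nondegenerate limit law for some bandwidths and some constants $m_n\in\mathbb R$, $s_n>0$, then $x$ is regular,*

$$d(x)\in\{0,1,\dots,p\}\setminus\{p-1\},$$

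*and $s_n=n^{-1/(\beta+1+d(x))+o(1)}$.*

Together with Example 2, this gives the following consequence for smooth frontiers.

**Corollary 1.** *Let Assumptions 1–3 hold with $\varphi\in C^\infty$. At almost every $x$ where exactly one partial derivative of $\varphi$ vanishes, no centring and scaling gives $\hat q_1(x)$ a nondegenerate limit law.*

#### 2.3.2 Saving two or more dimensions.

**Theorem 2.** *Consider the model (2.3) with $\beta>-1$ and $p\ge2$. Let $d\in\{0,\dots,p-2\}$ and $\omega_n\to\infty$.*

*(i) There is a continuous, strictly increasing frontier for which almost every $x$ is regular, with $d(x)=d$ and*

$$a_n(x)\le\omega_n\,n^{-1/(\beta+1+d)}\quad\text{for all large }n.$$

*(ii) For every $\varepsilon>0$, there is a strictly increasing $C^\infty$ frontier for which the same holds outside a set of measure at most $\varepsilon$.*

**Remark 1.** For $d=0$ the bound cannot be improved. Under Assumptions 1 and 2 we have $V_x(t)\to0$, so (2.2) gives $n^{1/(\beta+1)}a_n(x)\to\infty$.

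**Remark 2.** When $\beta\ge0$, the function $G_x$ in these examples is convex near zero. By the monotone density theorem, the von Mises condition of Daouia et al. (2009) then holds at every regular point. Thus (1.1) can fail almost everywhere under that condition, even for a uniform distribution below a continuous, strictly increasing frontier. For $\beta=d=0$, the limit (2.1) is exponential, and a bandwidth of order $n^{-1/(p+1)}$ exceeds the FDH error by the factor $n^{p/(p+1)+o(1)}$.

#### 2.3.3 Improvements that keep the exponent.

**Theorem 3.** *Consider the model (2.3) with $\beta>-1$ and $p\ge1$, and let $\delta_n\downarrow0$. There is a continuous, strictly increasing frontier for which almost every $x$ is regular, with $d(x)=p$ and $a_n(x)\le n^{-1/(\beta+1+p)-\delta_n}$ for all large $n$.*

So the term $o(1)$ in Theorem 1 admits no general bound, even for one input. For $\beta=0$, the three theorems give the following complete lists, up to factors $n^{o(1)}$.

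| Inputs | Rates possible with a limit law on a set of positive measure | Missing rate |
|---|---|---|
| 1 | $n^{-1/2}$ | $n^{-1}$ |
| 2 | $n^{-1/3},\ n^{-1}$ | $n^{-1/2}$ |
| 3 | $n^{-1/4},\ n^{-1/2},\ n^{-1}$ | $n^{-1/3}$ |

**Remark 3.** These statements concern fixed distributions. They do not affect the minimax rates for monotone boundaries of Korostelev, Simar and Tsybakov (1995).

## Appendix: proofs and lemmas

Products and inequalities of vectors are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $e_j$ is the $j$th unit vector. Boxes have sides parallel to the axes. In the blow-up arguments, $n$ is just the index of a sequence.

We use the strong density theorem (Saks 1937, Chapter IV): for almost every point $x$ of a measurable set $E$, $|R\setminus E|/|R|\to0$ as the diameter of a box $R\ni x$ tends to zero. Such an $x$ is called a strong density point.

Let $w_j(x,t)$ be the length of $\{r\in[0,x_j]:\varphi(x-re_j)>\varphi(x)-t\}$. By Assumption 1, $w_j(x,t)\to0$ as $t\downarrow0$. We shall show that $d=p-1$ makes one of these widths slowly varying, in contradiction with the first lemma.

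**Lemma 1.** *For almost every $x$, none of the functions $w_j(x,\cdot)$ is slowly varying at zero.*

**Proof.** By Fubini's theorem we may take $p=1$. If the claim fails, there are $t_1>0$ and a set $F$ of positive measure such that $w_1(v,t/4)\ge\frac34w_1(v,t)$ for $v\in F$ and $t\le t_1$. Let $a$ be a density point of $F$ at which $\varphi$ is differentiable. Choose $v_k\in F$ with $v_k-a\sim2^{-k}$, and put $T_k=\varphi(v_k)-\varphi(a)$. Then $0<T_k=O(2^{-k})$ and $w_1(v_k,T_k)=v_k-a$. For large $k$,

$$w_1(v_k,T_k/4)\ge\tfrac34(v_k-a)>v_k-v_{k+1}.$$

Thus $T_{k+1}>\frac34T_k$, which contradicts $T_k=O(2^{-k})$. $\square$

Call a compact set $E$ of regular points *uniform* if $\rho$ is continuous on $E$ and

$$G_{x_n}(\lambda_nt_n)/G_{x_n}(t_n)\to\lambda_+^{\rho(x)}\tag{A.1}$$

whenever $x_n\to x$ in $E$, $0<t_n\to0$ and $\lambda_n\to\lambda\in\mathbb R$. Every measurable set of regular points of positive measure contains a uniform set of positive measure. To see this, apply Lusin's theorem to $\rho$ and Egorov's theorem for each rational $\lambda>0$, and use the monotonicity of $G_x$.

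Fix a uniform set $E$ and a vector $z\ge0$. Given $x_n\in E$, positive vectors $r_n\to0$ and positive numbers $t_n\to0$, put $\pi_n=\prod_jr_{n,j}$, $E_n=\{u:x_n+r_nu\in E\}$ and

$$\psi_n(u)=\frac{\varphi(x_n+r_nu)-\varphi(x_n)}{t_n},\qquad\Gamma_n(u,y)=\frac{\mathbb P\{X\le x_n+r_nu,\ Y>\varphi(x_n)+t_ny\}}{t_n^b\pi_n}.$$

We set $\psi_n(u)=-\infty$ if $x_n+r_nu$ has a negative coordinate. The sequence $(x_n,r_n,t_n)$ is a *zoom with corner $z$* if

- **(Z1)** $|B\setminus E_n|\to0$ for every box $B$;
- **(Z2)** $\varphi(x_n+r_nz)-\varphi(x_n-r_n)\le t_n$;
- **(Z3)** $V_{x_n+r_nz}(2t_n)=O(\pi_n)$.

By (Z1), every point is a limit of points $u_n\in E_n$.

**Lemma 2.** *If $x$ is a strong density point of $E$, there is a zoom with corner $0$ such that $0\le x-x_n\le2r_n$.*

**Proof.** Choose $x-R_n\in S_x(1/n)$ such that $\prod_jR_{n,j}$ is at least half of its supremum over all such points. This supremum is positive because $V_x>0$. Also $R_n\to0$ by Assumption 1. For large $n$, pick $x_n\in E\cap[x-2R_n/3,x-R_n/3]$. Set $r_n=R_n/3$ and $t_n=\varphi(x_n)-\varphi(x)+1/n\in(0,1/n]$. Then (Z1) and (Z2) hold.

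If $v\in S_{x_n}(t_n)$, then $v\in S_x(1/n)$ and $x-v\ge R_n/3$. The choice of $R_n$ therefore gives $x-v\le2\cdot3^{p-1}R_n$. Hence $V_{x_n}(t_n)=O(\pi_n)$, and (Z3) follows from (2.2) and (A.1). $\square$

Write $\Omega=\{u:u<z\}$ and $Q(u)=\{v:v\le u\}$.

**Lemma 3.** *Every zoom has a subsequence with $x_n\to x_\infty$ for which there is a nondecreasing, lower semicontinuous $\psi:\Omega\to[-\infty,1]$ with the following properties. Here $\rho=\rho(x_\infty)$ and $D=\{\psi>-\infty\}$.*

*(i) $\psi_n(u_n)\to\psi(u)$ if $u_n\to u$ and $\psi$ is continuous at $u$. The set $D$ is open, connected and contains $\{-\mathbf 1<u<z\}$. The sets $Q(u)\cap\{\psi>y\}$ are bounded.*

*(ii) $\psi$ is locally Lipschitz on $D$. There is a positive, nondecreasing, locally Lipschitz function $\kappa$ on $D$ such that, for $u_n\to u\in D$ and all $y$,*

$$\Gamma_n(u_n,y)\to\Gamma(u,y):=\kappa(u)(\psi(u)-y)_+^\rho.$$

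*(iii) For $u\le u'$ in $D$, the number $\Gamma(u',y)$ lies between $c_0$ and $c_1$ times $\int_{Q(u')}(\psi-y)_+^b$. The same holds for $\Gamma(u',y)-\Gamma(u,y)$ and the integral over $Q(u')\setminus Q(u)$.*

**Proof.** By (Z2), $\psi_n\le1$ on $Q(z)$ and $\psi_n\ge-1$ on $[-\mathbf 1,z]$. Pass to a subsequence along which $x_n$ converges and $\psi_n$ converges in $[-\infty,1]$ at all rational points of $\Omega$. Let $\psi(u)$ be the supremum of these limits over rational points $v<u$. Monotonicity gives the stated convergence at continuity points, and almost every point is one. The set $D$ is connected because any two of its points are joined by segments in $D$ to their coordinatewise maximum.

Put $\kappa_n(u)=G_{x_n+r_nu}(t_n)/(t_n^b\pi_n)$. For $u\in[-\mathbf 1,z]$, (Z2) gives $S_{x_n+r_nu}(t_n)\subset S_{x_n+r_nz}(2t_n)$. So (2.2) and (Z3) yield

$$\sup_{[-\mathbf 1,z]}\kappa_n=O(1).\tag{A.2}$$

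Given $u\in\Omega$, take $u'$ with $\max(u,-\mathbf 1)<u'<z$, and $u_n'\in E_n$ tending to $u'$. By (A.1), (A.2) and (2.2), the set $Q(u_n')\cap\{\psi_n>y\}$ has bounded volume. It contains the box $[v,u_n']$ whenever $v\le u$ and $\psi_n(v)>y$. Hence the sets $Q(u)\cap\{\psi_n>y\}$ are bounded uniformly in large $n$. This proves (i).

By this boundedness and Assumption 2, the functions $\Gamma_n(\cdot,y)$ are locally bounded and locally Lipschitz, uniformly in large $n$. Along a further subsequence they converge locally uniformly, for each rational $y$, to a function $\Gamma(\cdot,y)$. This limit satisfies (iii) by dominated convergence. In particular, $\Gamma(u,y)>0$ for $y<\psi(u)$.

Let $u\in D$ be a continuity point, and let $u_n\in E_n$ tend to $u$. By (A.1),

$$\Gamma_n(u_n,y)=\kappa_n(u_n)\{(\psi(u)-y)_+^\rho+o(1)\}.$$

Thus $\Gamma(u,y)=\kappa(u)(\psi(u)-y)_+^\rho$ for some $\kappa(u)>0$. Near any given point of $D$, choose rationals $y_1<y_2$ below the local infimum of $\psi$. At continuity points,

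$$\kappa^{1/\rho}=\frac{\Gamma(\cdot,y_1)^{1/\rho}-\Gamma(\cdot,y_2)^{1/\rho}}{y_2-y_1},\qquad\kappa\ge\frac{\Gamma(\cdot,y_2)}{(1-y_2)^\rho},\qquad\psi=y_2+\Big(\frac{\Gamma(\cdot,y_2)}{\kappa}\Big)^{1/\rho}.$$

So $\psi$ agrees locally with a Lipschitz function on a dense set, and hence everywhere, by monotonicity. All points of $D$ are therefore continuity points, and $\kappa$ is locally Lipschitz. Monotonicity in $y$ extends (ii) and (iii) to real $y$. Letting $y\to-\infty$ shows that $\kappa$ is nondecreasing. $\square$

Put $M=4c_1/c_0$. Once a coordinate $i$ is singled out, we write $u=(\xi,a)$, where $a=u_i$ and $\xi$ collects the other coordinates. For $p=1$, statements about the coordinates of $\xi$ are void.

**Lemma 4.** *In Lemma 3, let $d=\rho-b$.*

*(i) We have $d\in\{0,\dots,p\}$. On $D$, the function $\psi$ is constant in $p-d$ fixed coordinate directions and strictly increasing in the others.*

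*(ii) Suppose that $d=p-1$, that $i$ is the constant direction, and that $(\xi^0,a)\in D$. Then there are an open box $N\ni\xi^0$, a number $W$ and numbers $\sigma_j>0$ such that $D\cap(N\times\mathbb R)=N\times(-W,z_i)$, and the difference quotients of $\psi$ in each direction $j\ne i$ lie in $[\sigma_j,M\sigma_j]$ on $N$.*

**Proof.** (i) Let $\mathcal V(u,s)=|Q(u)\cap\{\psi>\psi(u)-s\}|$. As in (2.2), Lemma 3 gives

$$\mathcal V(u,s)\asymp\kappa(u)s^d\quad\text{uniformly in }u\in D,\ s>0.\tag{A.3}$$

Let $\Sigma_j(u,y)$ be the integral of $(\psi-y)_+^b$ over the face $\{v\le u:v_j=u_j\}$. For $p=1$, this means its value at $u$. Let $\ell_j(u,y)=\sup\{r:\psi(u-re_j)>y\}$. Lemma 3(iii) and monotonicity give

$$c_0r\,\Sigma_j(u,y)\le\Gamma(u+re_j,y)-\Gamma(u,y)\le c_1r\,\Sigma_j(u+re_j,y),\tag{A.4}$$

$$\Gamma(u,y)\le c_1\ell_j(u,y)\Sigma_j(u,y),\qquad y<\psi(u).\tag{A.5}$$

Let $J(u)$ be the set of $j$ such that $\psi(u-\varepsilon e_j)=\psi(u)$ for some $\varepsilon>0$. Let $L>0$ be a local Lipschitz constant of $\kappa$, and write $s=\psi(u)-y>0$.

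Suppose that the right derivative of $\psi$ at $u$ in direction $j$ is zero. Then (A.4) gives $c_0\Sigma_j(u,y)\le Ls^\rho$. By (A.5), $\ell_j(u,y)\ge c_0\kappa(u)/(c_1L)$ for all $y<\psi(u)$. Hence $j\in J(u)$, and the length of the flat segment below $u$ has a locally uniform lower bound. This applies in particular to the interior points of any flat segment. Since $\psi$ is continuous, each set $\{u:j\in J(u)\}$ is therefore closed in $D$.

At a point of differentiability, it follows that $\partial_j\psi(u)>0$ for $j\notin J(u)$. Thus $\mathcal V(u,s)\le\prod_j\ell_j(u,y)=O(s^{p-\#J(u)})$ as $s\downarrow0$. By (A.3), $\#J(u)\ge p-d$ at these points, which are dense.

Now let $u\in D$ be arbitrary, and put $v=u-\varepsilon\sum_{j\in J(u)}e_j$. For small $\varepsilon$, the union bound applied to $\Gamma_n$ gives

$$\Gamma(u,y)-\Gamma(v,y)\le\sum_{j\in J(u)}\{\Gamma(u,y)-\Gamma(u-\varepsilon e_j,y)\}\le pL\varepsilon s^\rho<\kappa(u)s^\rho.$$

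So $\Gamma(v,y)>0$ for all $y<\psi(u)$, which means that $\psi(v)=\psi(u)$. As $\psi$ is Lipschitz near $v$, the volume $\mathcal V(u,s)$ is at least a constant times $s^{p-\#J(u)}$ for small $s$. Hence $\#J(u)\le p-d$.

By closedness, $J(u')\subset J(u)$ for $u'$ near $u$. The two bounds now show that $\#J=p-d$ everywhere and that $J$ is locally constant. Since $D$ is connected, (i) follows.

(ii) We write $\psi(\xi)$ for the value of $\psi$ on $D$. The fibre of $D$ over $\xi$ is an interval $(-W(\xi),z_i)$. Here $W$ is nondecreasing and lower semicontinuous, and it is finite by Lemma 3(i). This settles $p=1$, so let $p\ge2$.

Put $T(\xi,s)=\{\zeta\le\xi:\psi(\zeta)>\psi(\xi)-s\}$. By continuity and strict monotonicity, this set shrinks to $\xi^0$ as $\xi\to\xi^0$ and $s\downarrow0$. For $(\xi,a')\in D$,

$$\mathcal V((\xi,a'),s)=\int_{T(\xi,s)}(a'+W(\zeta))_+\,d\zeta.\tag{A.6}$$

Taking $a'=a$ and using (A.3), we get $|T(\xi,s)|\asymp s^d$, uniformly for $\xi$ near $\xi^0$ and $s\le s_0$, with $s_0$ small. At points of differentiability, $|T(\xi,s)|\sim s^d/(d!\prod_{j\ne i}\partial_j\psi(\xi))$. The partial derivatives are bounded above, so they are also bounded away from zero near $\xi^0$.

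Next we show that $W$ is locally constant. Take $a'=\eta-W(\xi)$ with $\eta>0$ small. Letting $s\downarrow0$ in (A.3) and (A.6) gives $\kappa(\xi,a')\ge C\eta$. Using the same relations at $s=s_0$ gives

$$\int_{T(\xi,s_0)}(\eta-W(\xi)+W(\zeta))_+\,d\zeta\ge C'\eta,$$

with $C,C'>0$ independent of $\xi$ and $\eta$. Divide by $\eta$ and let $\eta\downarrow0$. The set of $\zeta\in T(\xi,s_0)$ with $W(\zeta)=W(\xi)$ has measure at least $C'$. It lies in a fixed bounded set, so it contains a point $\zeta\le\xi-\varepsilon\mathbf 1$, with $\varepsilon>0$ independent of $\xi$. Taking $\xi=\xi^0+\varepsilon'\mathbf 1$ with a small $\varepsilon'\in(0,\varepsilon)$ shows that $W$ is constant near $\xi^0$.

Finally, fix $y<\psi(\xi^0)$ close to $\psi(\xi^0)$. Then $\Sigma_j((\xi,a),y)$ is positive and continuous in $\xi$ near $\xi^0$. By (A.4), for almost every such $\xi$,

$$c_0\Sigma_j\le\rho\kappa s^{\rho-1}\partial_j\psi+s^\rho\partial_j\kappa\le c_1\Sigma_j,\qquad s=\psi(\xi)-y.$$

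If $y$ is close enough to $\psi(\xi^0)$, the second middle term is at most half the first. So $\partial_j\psi$ lies between $2c_0/3$ and $c_1$ times the positive continuous function $\Sigma_j/(\rho\kappa s^{\rho-1})$. Shrinking the neighbourhood gives $\sigma_j\le\partial_j\psi\le M\sigma_j$ almost everywhere. This suffices because $\psi$ is Lipschitz. $\square$

The constant $M$ does not depend on the zoom, and this allows us to iterate.

Say that $(x_n,r_n,t_n)$ has a *slab limit in direction $i$* if there are an open box $N\ni0$, a number $W\in(0,\infty)$ and a function $\psi$ on $N$ such that $\psi(0)=0$, the difference quotients of $\psi$ lie in intervals $[\sigma_j,M\sigma_j]$ with $\sigma_j>0$, and, for $\xi\in N$,

$$\psi_n(\xi,a)\to\begin{cases}\psi(\xi),&-W<a\le0,\\-\infty,&a<-W.\end{cases}\tag{A.7}$$

Put $z^i=\mathbf 1-e_i$. Call a triple $(x,r,t)$ *$i$-admissible* if $[x-r,x+rz^i]\subset[0,1]^p$ and

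- **(a)** $\varphi(x+rz^i)-\varphi(x-r)\le t$;
- **(b)** $V_{x+rz^i}(2t)\le(6pM)^p\prod_jr_j$;
- **(c)** $\varphi(x-r(\mathbf 1+e_i)/3)\ge\varphi(x-r(\mathbf 1+e_j)/3)$ for all $j$.

**Lemma 5.** *Let $x_n\in E$, $r_n\to0$ and $t_n\to0$.*

*(i) If $(x_n,r_n,t_n)$ has a slab limit in direction $i$, there are $\lambda\in(0,\frac12)$ and a positive vector $\theta$ such that $(x_n,\theta r_n,\lambda t_n)$ is $i$-admissible for large $n$.*

*(ii) Suppose that $d=p-1$ on $E$ and that the triples $(x_n,r_n,t_n)$ are $i$-admissible. Suppose also that (Z1) holds, together with its analogue for $(p-1)$-dimensional measure in the hyperplane $u_i=0$. Then a subsequence has a slab limit in direction $i$.*

**Proof.** (i) Take $\lambda$ small, $\theta_i=W/2$, and $\theta_j=\lambda/(2pM\sigma_j)$ for $j\ne i$. The limit of $\psi_n(\theta z^i)-\psi_n(-\theta)$ is at most $\lambda(p-1)/p$, which gives (a). For large $n$, the set $Q(\theta z^i)\cap\{\psi_n>\psi_n(\theta z^i)-2\lambda\}$ lies in a box with sides $3\lambda/\sigma_j=6pM\theta_j$ for $j\ne i$, and $2W=4\theta_i$. This gives (b). For $j\ne i$, inequality (c) is strict in the limit.

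(ii) The sequence is a zoom with corner $z^i$, so Lemmas 3 and 4 apply. If the constant direction were $j\ne i$, we would have

$$\psi(-(\mathbf 1+e_i)/3)<\psi(-\mathbf 1/3)=\psi(-(\mathbf 1+e_j)/3),$$

contrary to (c). So it is $i$. Lemma 4(ii) at the point $(0,-\frac12)$ gives (A.7) for $a<0$, on a box $N\subset(-1,1)^{p-1}$. It remains to treat the face $a=0$, which is outside $\Omega$.

Fix a nondegenerate closed box $B\subset N$ with lowest vertex $\xi$. By the hypothesis on the hyperplane, there are shifts $\eta_n\to0$ such that $(v+\eta_n,0)\in E_n$ for every vertex $v$ of $B$. When $p=1$, there is one vertex and this just says $x_n\in E$. By (A.2), every subsequence has a further one along which

$$\psi_n(v+\eta_n,0)\to\psi^*(v)\ge\psi(v),\qquad\kappa_n(v+\eta_n,0)\to\kappa^*(v)<\infty.$$

The inclusion–exclusion sum $\sum_v\pm\Gamma_n((v+\eta_n,a),y)$ is the normalized probability of the column $(B+\eta_n)\times(-\infty,a]$ above the level $y$. By Assumption 2 and $\psi_n\le1$, its values at $a=0$ and $a=-\varepsilon$ differ by $O(\varepsilon)$, uniformly in large $n$. Let $n\to\infty$, using (A.1) and Lemma 3(ii), and then let $\varepsilon\downarrow0$. We obtain

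$$\sum_v\pm\kappa^*(v)(\psi^*(v)-y)_+^\rho=\sum_v\pm\kappa(v,0-)(\psi(v)-y)_+^\rho,\qquad y\in\mathbb R.$$

The limits $\kappa(v,0-)$ are positive and finite, by monotonicity and (A.2).

For $v\ne\xi$ we have $\psi^*(v)\ge\psi(v)>\psi(\xi)$. So the right-hand side is not analytic at $y=\psi(\xi)$, while the left-hand side is analytic there unless $\psi^*(\xi)=\psi(\xi)$. Hence $\psi_n(\xi+\eta_n,0)\to\psi(\xi)$. Since $\xi\in N$ is arbitrary, the monotonicity of $\psi_n$ and the continuity of $\psi$ give (A.7) at $a=0$. In particular, $\psi(0)=\lim\psi_n(0)=0$. $\square$

**Proof of Theorem 1.** For almost every $x$, the monotone function $r\mapsto\varphi(x-r\mathbf 1)$ is differentiable at zero. Then $\liminf_{t\downarrow0}t^{-b-p}G_x(t)>0$ by (2.2). So $\hat\varphi(x)$ is the maximum of the i.i.d. variables $Y_i1(X_i\le x)$, whose right endpoint is $\varphi(x)$ and whose tail is bounded below by a power.

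A law with finite endpoint in a maximum domain of attraction has a tail that is either regularly varying with positive index, or smaller than every power (Resnick 1987, Chapter 1). A nondegenerate limit therefore forces $x$ to be regular. By convergence of types, $s_n\asymp a_n(x)=n^{-1/\rho(x)+o(1)}$.

Lemmas 2–4 show that $d\in\{0,\dots,p\}$ almost everywhere on each uniform set, and hence at almost every regular point. Suppose that $d=p-1$ on a set of positive measure, and let $E$ be a uniform subset of positive measure. By the strong density theorem, Fubini's and Egorov's theorems, and Lemma 1, there is $E'\subset E$ of positive measure such that:

- the strong density property of $E$ holds uniformly at the points of $E'$, both in $\mathbb R^p$ and within each coordinate hyperplane through the point;
- $\max_jw_j(x,t)\to0$ uniformly on $E'$;
- for $x\in E'$, no $w_j(x,\cdot)$ is slowly varying.

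Any sequence of $i$-admissible triples with $x_n\in E'$ and $t_n\to0$ has $r_{n,j}\le w_j(x_n,2t_n)\to0$, by (a). It therefore satisfies the hypotheses of Lemma 5(ii).

We claim that there is $\varepsilon>0$ with the following property. If $x\in E'$, $t<\varepsilon$ and $(x,r,t)$ is $i$-admissible, then so is some $(x,r',t')$ with $\varepsilon t\le t'\le t/2$. Otherwise, take a counterexample for each $\varepsilon=1/n$, with $i$ fixed along a subsequence. Lemma 5(ii) followed by Lemma 5(i) gives a contradiction.

To start the iteration, apply Lemma 2 at a strong density point of $E'$. Let $i$ be the constant direction of the limit of this zoom. By density, there are $u_n\to-\mathbf 1/2\in D$ with $x_n'=x_n+r_nu_n\in E'$. By Lemmas 3(i) and 4(ii), the sequence $(x_n',r_n,t_n)$ has a slab limit in direction $i$. Lemma 5(i) then yields an $i$-admissible triple $(x,r,t)$ with $x\in E'$ and $t<\varepsilon$.

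Fix this $x$ and iterate the claim. For any sequence $\tau_n\downarrow0$, we obtain $i$-admissible triples $(x,r_n,t_n)$ with $\varepsilon t_n\le\tau_n\le t_n$ for large $n$. A subsequence has a slab limit. By (A.7) at $\xi=0$, both $w_i(x,\tau_n)/r_{n,i}$ and $w_i(x,2\tau_n)/r_{n,i}$ tend to $W$ along it. Hence $w_i(x,2t)/w_i(x,t)\to1$ as $t\downarrow0$. Being monotone, $w_i(x,\cdot)$ is slowly varying, contrary to the choice of $E'$. $\square$

We turn to the constructions. For $u\in[0,1)^m$, let $Z(u)\in[0,1)$ be obtained by interleaving the binary digits of the coordinates, using terminating expansions where possible. The map $Z$ is strictly increasing in each variable, and $Z(u+\varepsilon\mathbf 1)\to Z(u)$ as $\varepsilon\downarrow0$. Each half-open dyadic cube is the inverse image of a dyadic interval, so $Z$ orders disjoint dyadic cubes linearly.

The next lemma removes the pieces of a cube one at a time, so that most points never lose more than a small fraction of what remains below them. It is here that two dimensions are needed.

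**Lemma 6.** *Let $m\ge2$ and $0<\eta<1$. There are a partition of $[0,1)^m$ into proper dyadic subcubes $C_1<\dots<C_N$ and an exceptional set of measure at most $\eta$ such that, for every nonexceptional $x\in C_k$ and every $l<k$,*

$$|C_l\cap[0,x]|\le\eta\,|(C_{l+1}\cup\dots\cup C_N)\cap[0,x]|.$$

**Proof.** Choose $\delta\in(0,1)$ with $(1+\delta)^m-(1-\delta)^m\le\eta/2$, and then $L$ with $\delta(2^L-1)^{m-1}\ge1/\eta$. Call a dyadic cube $[z-s\mathbf 1,z)$, $s\le2^{-L}$, a *corner cube* if its ancestor of side $2^Ls$ has the same upper vertex $z$. Almost every point lies in a corner cube, since its coordinates have a common run of $L$ digits equal to one.

Select finitely many maximal corner cubes covering measure at least $1-\eta/2$, and let $s_*$ be their smallest side. Tile the remainder by finitely many dyadic cubes of volume at most $\eta(\delta s_*)^m$. The exceptional set consists of this remainder and, for each selected cube, the frame

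$$[z-s\mathbf 1,z+\delta s\mathbf 1)\setminus[z-(1-\delta)s\mathbf 1,z).$$

Its measure is at most $\eta$.

A nonexceptional $x\in C_k$ satisfies $|C_k\cap[0,x]|\ge(\delta s_*)^m$. This proves the inequality when $C_l$ belongs to the remainder. Now let $C_l=[z-s\mathbf 1,z)$ be a selected cube that meets $[0,x]$. Then $x\ge z-s\mathbf 1$, and $x$ is outside $C_l$ and its frame. So $x_j\ge z_j+\delta s$ for some $j$, and $[0,x]$ contains the box

$$\{u:\ z_j\le u_j<z_j+\delta s,\quad z_i-2^Ls\le u_i<z_i-s\ \text{ for }i\ne j\}.$$

The points of this box lie outside the ancestor $[z-2^Ls\mathbf 1,z)$ and dominate its lowest vertex. They therefore come after that ancestor, and so after $C_l$. The volume of the box is $\delta(2^L-1)^{m-1}s^m\ge|C_l|/\eta$. $\square$

**Lemma 7.** *Let $m\ge2$, and let $\sigma(t)\to0$ as $t\downarrow0$. There is a continuous, strictly increasing $g\ge0$ on $[0,1)^m$ such that, for almost every $x$, the function*

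$$V(t)=|\{u\in[0,x]:g(u)>g(x)-t\}|$$

*is slowly varying and satisfies $V(t)\ge\sigma(t)$ for small $t$. For any $\varepsilon>0$, one can take $g\in C^\infty$ if a set of $x$ of measure at most $\varepsilon$ is excluded.*

**Proof.** Start from the unit cube. At stage $\nu\ge1$, split every current cube by a scaled copy of the partition in Lemma 6 with $\eta=2^{-\nu}$. When a cube is split into $C_1<\dots<C_N$, list the sets $\{Z\ge\min_{C_l}Z\}$, $l=2,\dots,N$, in this order. Proceeding cube by cube and stage by stage gives a sequence of upper sets $U_1,U_2,\dots$. Put $U_0=[0,1)^m$. Any two of these sets are nested.

Let $l(k)=l(k,x)$ be the index of the smallest of $U_0,\dots,U_k$ that contains $x$. Put

$$A_k=[0,x]\cap U_{l(k)},\qquad v_k=v_k(x)=|A_k|,$$

so that $v_k=v_{l(k)}$. At the end of a stage, $A_k$ is the intersection of $[0,x]$ with the current cube containing $x$. Hence $A_k$ shrinks to $x$. For almost every $x$, all $v_k$ are positive and $l(k)\to\infty$.

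During a stage, $A_k$ changes only when the cube containing $x$ is split. It then loses the sets $C_l\cap[0,x]$ of Lemma 6, one at a time. By that lemma and the Borel–Cantelli lemma,

$$v_{k+1}/v_k\to1\quad\text{for almost every }x.\tag{A.8}$$

Choose $\varepsilon_k>0$ with $m\sum_k\varepsilon_k\le\varepsilon$ and $|\{x:v_k(x)<k\varepsilon_k\}|\le2^{-k}$. In the continuous case take $\varepsilon=1$. Almost every $x$ then has $v_k\ge k\varepsilon_k$ for large $k$.

Extend $U_k$ to the upper set of $\mathbb R^m$ that it generates, which is a finite union of orthants. Define

$$\chi_k(u)=\mathbb P(u+\varepsilon_k\zeta\in U_k),$$

where $\zeta$ has independent coordinates in $[0,1]$. These have the Cantor distribution in the continuous case, and a $C^\infty$ density in the smooth case.

By inclusion–exclusion, $\chi_k$ is a polynomial in shifted and rescaled copies of their distribution function. So it is continuous and almost everywhere locally constant in the first case, and smooth in the second. It is nondecreasing and equals one on $U_k$. Shifting one coordinate at a time shows that $\{\chi_k>0\}\setminus U_k$ has measure at most $m\varepsilon_k$ in the unit cube.

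Let $g=\sum_{k\ge1}\tau_k\chi_k$, where $0<\tau_{k+1}\le\tau_k/3$ and $\sup_{t\le\tau_k}\sigma(t)\le\varepsilon_{k+1}$. In the smooth case, require also $\tau_k\|\chi_k\|_{C^k}\le2^{-k}$. Then $g$ has the stated regularity.

To see that $g$ is strictly increasing, let $u\le u'$ with $u\ne u'$. The thresholds defining the $U_k$ are dense, so infinitely many lie between $(Z(u)+Z(u'))/2$ and $Z(u')$. For large such $k$, we have $\chi_k(u)=0$ and $\chi_k(u')=1$.

For almost every $x$, the equality $\chi_l(x)=1_{U_l}(x)$ fails for only finitely many $l$. When it holds, $\chi_l$ is constant on $A_k$ for all $k\ge l$. In the Cantor case, the remaining $\chi_l$ are constant near $x$ for almost every $x$. In the smooth case, we discard all $x$ for which the equality ever fails, a set of measure at most $\varepsilon$. In both cases, $\chi_1,\dots,\chi_k$ are constant on $A_k$ for large $k$. Thus $g(x)-g(u)\le\frac32\tau_{k+1}<\tau_k$ on $A_k$, and

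$$V(t)\ge v_k\quad\text{for }t\ge\tau_k.$$

Conversely, if $u\le x$ and $g(x)-g(u)<\tau_k$, then $\chi_{l(k)}(u)>0$. Therefore

$$V(t)\le v_k+m\varepsilon_{l(k)}\le(1+m/l(k))\,v_k\quad\text{for }t\le\tau_k.$$

For $\tau_{k+1}\le t\le\tau_k$, these bounds give $V(2t)/V(t)\le(1+o(1))v_{k-1}/v_{k+1}$, which tends to one by (A.8). They also give $V(t)\ge v_{k+1}\ge\varepsilon_{k+1}\ge\sigma(t)$. $\square$

**Proof of Theorem 2.** Apply Lemma 7 with $m=p-d$, and with $2^{-m}\varepsilon$ in place of $\varepsilon$ for part (ii). Set

$$\varphi(u)=1+u_1+\dots+u_d+g(u_{d+1}/2,\dots,u_p/2).$$

Let $V$ be the function of Lemma 7 at $(x_{d+1},\dots,x_p)/2$. Integrating out $U$ and the first $d$ inputs gives, for small $t$,

$$G_x(t)=Ct^{b+d}\int_0^1(1-\lambda)^{b+d-1}V(\lambda t)\,d\lambda\sim C't^{b+d}V(t),\tag{A.9}$$

with constants $C,C'>0$. The last step is dominated convergence. So $x$ is regular with $\rho=b+d$.

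Choose $\sigma$ with $\sigma(n^{-1/\rho})=\omega_n^{-\rho/2}$ for large $n$. We may assume that $\omega_nn^{-1/\rho}\to0$. Then $nG_x(\omega_nn^{-1/\rho})\to\infty$ by (A.9), which proves the bound on $a_n(x)$. $\square$

**Proof of Theorem 3.** Let $\frac12\ge\varepsilon_k\downarrow0$ with $k^{1/4}\varepsilon_k^2\to\infty$, and put

$$P_k(v)=\prod_{j\le k}\{1+\varepsilon_j\cos(2\pi3^jv)\}.$$

The measures $P_k(v)\,dv$ converge weakly on the circle to a Riesz product $\mu$ (Zygmund 1959, Chapter V). We have $\mu=P_k\mu_k$, where the tail product $\mu_k$ is a probability measure invariant under translation by $3^{-k}$. Thus $\mu_k$ gives an interval of length $r$ the mass $r+O(3^{-k})$. Also $(\log P_k)'=o(3^k)$ and $P_{k+1}/P_k\to1$, uniformly.

Define $k(r)$ by $3^{-k(r)-1}<r\le3^{-k(r)}$. Use the preceding facts at the index $k(r)+L$, and let first $r\downarrow0$ and then $L\to\infty$. This gives

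$$\mu([v-r,v])\sim rP_{k(r)}(v)\quad\text{uniformly in }v.$$

So $g(v)=\mu([0,v])$ is continuous and strictly increasing. The function $r\mapsto g(v)-g(v-r)$ is regularly varying with index one, and so is its inverse $V$.

Take $\varphi(u)=1+u_1+\dots+u_{p-1}+g(u_p)$. The calculation (A.9) gives $G_x(t)\sim Ct^{b+p-1}V(t)$, so $d(x)=p$.

For $|a|\le\frac12$ we have $\log(1+a)\le a-a^2/3$. Hence

$$\log P_k(v)\le\sum_{j\le k}\varepsilon_j\cos(2\pi3^jv)-\frac16\sum_{j\le k}\varepsilon_j^2\cos(4\pi3^jv)-\frac16k\varepsilon_k^2.$$

By the Rademacher–Menshov theorem and Kronecker's lemma, the partial sums of a uniformly bounded orthogonal sequence are $o(k^{3/4})$ almost everywhere. So, for almost every $v$, we have $\log P_k(v)\le-k\varepsilon_k^2/7$ for large $k$. It follows that, for small $r$ and $t$,

$$g(v)-g(v-r)\le r^{1+\varepsilon_{k(r)}^2/10},\qquad V(t)\ge t^{1/(1+\varepsilon_{k(t)}^2/10)}.$$

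Let $\rho=b+p$. Given any $\sigma(t)\to0$, a sufficiently slow decay of $\varepsilon_k$ therefore gives $G_x(t)>t^{\rho-\sigma(t)}$ for almost every $x$ and small $t$. Choose $\sigma(t_n)\ge\rho^2\delta_n$ at $t_n=n^{-1/\rho-\delta_n}$. Then $G_x(t_n)>1/n$, and so $a_n(x)\le t_n$, for large $n$. $\square$
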